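# LONG-RUN COMPARISON OF MARKETS UNDER ALL LAW-INVARIANT DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two markets are compared by asking how many periods of trading in the first are needed to match $n$ periods in the second, for all law-invariant, lower semicontinuous deviation measures at once. The markets are frictionless, arbitrage-free and possibly incomplete, and they carry a nonzero risk premium. They have finitely many outcomes and regimes, all transitions are possible, and the regime itself is not traded.

The number of periods is shown to be $\rho n+o(n)$. The factor $\rho$ is the supremum of the ratios of the two markets' growth rates over four one-parameter families of problems. One family is power utility. The other three aim at a target under a power penalty that is downside-only, is symmetric, or forbids overshooting. With a single regime, each rate comes from a one-period convex program.

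The same question is answered for acceptably free lunches under law-invariant coherent risk measures. There only power utility and the downside penalties count. Examples show that neither of the other two families can be dropped for deviation, so that risk and deviation can disagree about two markets at every long horizon.

**Keywords:** *deviation measures, coherent risk measures, incomplete markets, signed martingale measures, convex order, Rényi divergence, acceptably free lunches.*

## 1 Introduction

In classical portfolio theory one number, the best Sharpe ratio, tells which of two markets is better. Rockafellar, Uryasev and Zabarankin [15] replaced standard deviation by an infinite-dimensional class of deviation measures. Each has its own efficient frontier, and different measures rank markets differently. They also showed that minimizing a deviation measure can differ from minimizing the associated risk measure in the sense of [1]. This happens in the presence of an "acceptably free lunch", a scalable position with negative risk (see also [10]).

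We ask what takes the place of the Sharpe ratio when investors trade repeatedly. When is one market better than another for every law-invariant deviation measure? If it is not, how much extra time makes up the difference?

We give a formula for frictionless, arbitrage-free markets with a nonzero risk premium and finitely many outcomes and regimes, where all transitions are possible and the regime is not traded. Matching $n$ periods of a market $M'$ takes $\rho n+o(n)$ periods of a market $M$, where
$$\rho=\sup_\tau\, g'(\tau)/g(\tau)$$
and $g,g'$ are the growth rates of the two markets in certain test problems $\tau$. Apart from power utilities, the tests are the two extreme cases and the symmetric case of the penalties in [15, Example 6]. If $\rho<1$, then from some horizon on, every strategy in $M'$ is matched by a single strategy in $M$ with the same mean and no larger deviation under any of the measures. A smaller set of tests governs the waiting time for an acceptably free lunch.

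The closest earlier result is due to Mu, Pomatto, Strack and Tamuz [12]. They proved that Rényi divergences determine the large-sample comparison of bounded statistical experiments with two hypotheses. In financial terms, this treats complete markets with independent, identical periods, where the pricing kernel is unique, positive, and a product of independent factors. The extensions to more hypotheses [5], [9] keep the product structure. In an incomplete market the kernel is chosen adaptively from a convex set. For deviation measures it may also change sign, as is familiar from variance-optimal hedging [2], [16]. The sign changes produce two families of conditions that have no counterpart in [12].

Long-run growth rates for power utility are well studied [8], and turnpike theorems relate them to a fixed, asymptotically isoelastic utility [7]. Our comparison is uniform over preferences, which may depend on the horizon, and it ends in an exact inequality at a finite horizon.

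The proof uses a catalyst, an auxiliary noise whose presence makes a comparison possible [11]. Deriving a conversion rate from a catalyst is a known device (cf. [6]), and the choice of a wide truncated Gaussian is borrowed from [13]. What we add is that the catalyst selects the pricing kernel, together with a method for kernels that change sign.

The first part of the paper translates the comparison into pricing kernels and defines the growth rates. Next we construct the catalyst. The final part proves the formula, Theorem 3, and illustrates the difference between risk and deviation.

## 2 Markets and Dominance

As in [15], a deviation measure $\mathcal D$ is sublinear, unaffected by adding constants, and positive on nonconstant random variables (r.v.'s). A coherent risk measure $\mathcal R$ is sublinear and nonincreasing, with $\mathcal R(X+C)=\mathcal R(X)-C$. *Throughout, both are law-invariant and lower semicontinuous on $\mathcal L^2$ of an atomless space.* They can therefore be applied to any finitely valued r.v. through its law.

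We write $x_\pm=\max\{\pm x,0\}$. The convex order $X\preceq X'$ means that $Ev(X)\le Ev(X')$ for all convex $v$. Second-order dominance of $X$ over $X'$ asks this for nonincreasing convex $v$ only. The first relation implies $\mathcal D(X)\le\mathcal D(X')$ for every $\mathcal D$, and the second implies $\mathcal R(X)\le \mathcal R(X')$ for every $\mathcal R$ [3].

Recall that $-\alpha\,\mathrm{CVaR}_\alpha(X)$ is the integral of the quantile function of $X$ over $(0,\alpha)$, and $\mathrm{CVaR}^\Delta_\alpha(X)=\mathrm{CVaR}_\alpha(X-EX)$. Second-order dominance is equivalent to $\mathrm{CVaR}_\alpha(X)\le \mathrm{CVaR}_\alpha(X')$ for all $\alpha\in(0,1]$. With equal means it is the convex order.

**Definition 1** (markets). *A market $M$ consists of a finite set $\Omega$ of outcomes, a finite set $S$ of regimes, an initial regime, and for each $s\in S$ a probability measure $P_s$ on $\Omega\times S$ and a linear subspace $G_s\subset\mathbb R^\Omega$, such that*

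(M1) *$P_s(\omega,s')>0$ for all $s,\omega,s'$,*

(M2) *no $G_s$ contains a nonzero $X\ge0$,*

(M3) *some $G_s$ contains an $X$ with nonzero mean under $P_s$.*

In regime $s$ the investor chooses $X\in G_s$, knowing the past. A pair $(\omega,s')$ is drawn from $P_s$, the investor receives the discounted gain $X(\omega)$, and the next regime is $s'$. Outcomes and regimes may be correlated. With one regime, the periods are independent copies of a one-period market.

Let $\mathcal G_n(s)$ be the linear space of total gains over $n$ periods starting from $s$. The set of *kernels* is
$$\mathcal K_n(s)=\{\,Q\mid EQ=1,\ E[QX]=0\text{ for all }X\in\mathcal G_n(s)\,\}.$$
Kernels may take negative values. The nonnegative ones form the compact set $\mathcal K_n^+(s)$. We omit $s$ when it is the initial regime, and we use primes for a second market $M'$. Three elementary facts will be needed.

(F1) By M2, each regime has a one-period kernel $Q^s>0$ depending only on $\omega$. We fix $\pi>0$ and $B$, for both markets, with $P_s(\omega,s')\ge\pi$ and $1/B\le Q^s\le\pi B$.

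(F2) Let $V$ be the conditional expectation of $Q$ given the first $i$ periods, and let $s_i$ be the regime then reached. Then $Q\in\mathcal K_{i+j}(s)$ if and only if $V\in\mathcal K_i(s)$ and, at every node of time $i$, $Q$ is orthogonal to $\mathcal G_j(s_i)$. Where $V\ne0$, this says that $Q/V\in\mathcal K_j(s_i)$. In particular, kernels can be multiplied along the tree, and positive kernels exist at all horizons.

(F3) There is $\kappa>0$ such that every $\mathcal G_2(s)$ contains an $X$ with $|X|\le1$ and $Ee^{-X}\le e^{-\kappa}$. To get it, wait one period and make a small favorable bet if the regime in M3 appears.

**Definition 2** (dominance). *The pair $(M,m)$ dominates $(M',n)$ in deviation if, for every $\mathcal D$,*
$$\inf\{\mathcal D(X)\mid X\in\mathcal G_m,\ EX=1\}\ \le\ \inf\{\mathcal D(X')\mid X'\in\mathcal G'_n,\ EX'=1\}.$$
*It dominates in risk if every $\mathcal R$ that is negative somewhere on $\mathcal G'_n$ is also negative somewhere on $\mathcal G_m$.*

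By homogeneity, the first condition compares entire efficient frontiers. The second says that whoever finds an acceptably free lunch in $M'$ also finds one in $M$.

**Theorem 1** (dominance versus kernels). *For $m,n\ge1$, the following are equivalent:*

(a) *$(M,m)$ dominates $(M',n)$ in deviation;*

(b) *the defining condition holds for all finite mixtures $\sum_i\lambda_i\mathrm{CVaR}^\Delta_{\alpha_i}$ with $\alpha_i\in(0,1)$;*

(c) *for every $X'\in\mathcal G'_n$ there is $X\in\mathcal G_m$ with $X\preceq X'$;*

(d) *$\inf_{Q\in\mathcal K_m}Ev(Q)\ge\inf_{Q\in\mathcal K'_n}Ev(Q)$ for every finite convex $v$ on $\mathbb R$.*

*They imply* (d) *for all lower semicontinuous convex $v$ that are finite on $(0,\infty)$.*

*The same holds for dominance in risk, with mixtures of $\mathrm{CVaR}_\alpha$, $\alpha\in(0,1]$, in* (b), *second-order dominance in* (c), *and nonnegative kernels in* (d).

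**Proof.** We already know that (c) ⇒ (a) ⇒ (b).

Assume (b) and take $X'\in\mathcal G'_n$. If $EX'=0$, then $X=0$ serves. Otherwise rescale so that $EX'=1$. Let the $\alpha_i$ be all the probabilities in $(0,1)$ of events in the $m$-period tree of $M$. Consider the vectors $(c_i)$ for which some $X\in\mathcal G_m$ has $EX=1$ and $\mathrm{CVaR}^\Delta_{\alpha_i}(X)\le c_i$ for all $i$. They form a polyhedron, closed upward and nonempty by (b). It contains $(\mathrm{CVaR}^\Delta_{\alpha_i}(X'))_i$, since a separating hyperplane would give a mixture violating (b).

For the resulting $X$ we have $\alpha\mathrm{CVaR}_\alpha(X)\le\alpha\mathrm{CVaR}_\alpha(X')$ at $0$, $1$ and every $\alpha_i$. Between these points the left side is affine and the right side is concave. So the inequality holds everywhere, which gives (c). For risk, drop the condition on the mean, include $\alpha=1$, and use CVaR itself. The polyhedron is then a cone, and separation would give a mixture that is nonnegative on $\mathcal G_m$ but negative at $X'$.

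Since a positive kernel exists, Fenchel's duality theorem [14, §31] gives
$$\inf_{Q\in\mathcal K_m}Ev(Q)=\sup_{c\in\mathbb R,\ X\in\mathcal G_m}\{\,c-Ev^*(c-X)\,\}\tag{1}$$
for lower semicontinuous convex $v$ finite on $(0,\infty)$, and likewise in $M'$. Hence (c) implies the extended form of (d). For risk, set $v=\infty$ on $(-\infty,0)$, which makes $v^*$ nondecreasing.

Finally, suppose (c) fails for $X'$, and let $N=\max|X'|$. The set of $X\in\mathcal G_m$ with $|X|\le N$ is compact and convex. By compactness and separation, some nonnegative combination $\ell$ of functions $(c-x)_+$ and $(x-c)_+$ has $E\ell(X)>E\ell(X')$ throughout this set. Redefine $\ell=\infty$ outside $[-N,N]$. Then $v(y)=\sup_x\{-xy-\ell(x)\}$ is finite and convex, and linear programming duality gives
$$\min_{X\in\mathcal G_m}E\ell(X)=-\inf_{Y\perp\mathcal G_m}Ev(Y)=-\inf_y\inf_{Q\in\mathcal K_m}Ev(yQ).$$
(Jensen's inequality takes care of $EY=0$.) The same formula holds in $M'$, so (d) fails for some $v(y\,\cdot)$.

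For risk, use only the functions $(c-x)_+$ and only the bound $X\ge-N$. That bound still defines a compact set, because a positive kernel exists. Then $v$ is polyhedral with domain $[0,\infty)$, so only nonnegative kernels occur, and on that domain $v$ agrees with a finite convex function. □

The mixtures in (b) are coherent deviation measures [15, Example 5]. Restricting attention to coherent $\mathcal D$ would therefore change none of our results.

## 3 Tests and Growth Rates

**Definition 3** (tests). *A test is a pair $\tau=(q,b)$ with either $q>1$ and $b\in\{0,1,\infty\}$, or $q<1$, $q\neq0$ and $b=\infty$. For a finitely valued $Q$ with $EQ=1$, let*
$$I_\tau(Q)=c_q\log E\big[(Q_++bQ_-)^q\big],\qquad c_q=\begin{cases}1/(q-1)&\text{if }q\ge1/2,\\ -1/q&\text{if }q<1/2.\end{cases}$$
*Here $I_\tau(Q)=\infty$ if $b=\infty$ and $Q$ takes a negative value, or if $q<0$ and $Q$ takes the value $0$. Set*
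$$g_n(\tau,s)=\min_{Q\in\mathcal K_n(s)}I_\tau(Q).$$

Since $EQ_+=1+EQ_-$, we have $I_\tau\ge0$ and the level sets of $I_\tau$ are bounded. So the minimum is attained.

For $Q\ge0$ the value of $b$ is irrelevant, and we write $I_q(Q)$. For $q\ge1/2$ this is the Rényi divergence of order $q$ of $QP$ from $P$. For $q\le1/2$ it is the divergence of order $1-q$ of $P$ from $QP$. Hence $I_q(Q)$ is nonincreasing in $q$ up to $1/2$ and nondecreasing afterwards [4]. It extends continuously, with values in $[0,\infty]$, by
$$I_{-\infty}=-\log\min Q,\quad I_0=-E\log Q,\quad I_1=E[Q\log Q],\quad I_\infty=\log\max Q.$$

**Proposition 1** (growth rates). *There are numbers $g(\tau)$, and a constant $C$ depending only on the market, such that*
$$|g_n(\tau,s)-ng(\tau)|\le C,\qquad 1/C\le g(\tau)\le C\qquad\text{for all }\tau,n,s.$$
*Moreover $g(q,b)$ has two-sided limits as $q\to0$ and as $q\to1$, and the latter does not depend on $b$.*

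**Proof.** From F2 we get
$$g_{i+j}(\tau,s)=\min_{V\in\mathcal K_i(s)}c_q\log E\big[(V_++bV_-)^q\,e^{g_j(\tau,s_i)/c_q}\big],\tag{2}$$
with $V\ge0$ when $b=\infty$. At nodes where $V=0$ it is best to take $Q=0$. When $b=0$, nodes with $V<0$ are best continued by a positive kernel, so that they contribute nothing.

Let $l_n$ and $u_n$ be the minimum and maximum of $g_n(\tau,s)$ over $s$. By (2), $l_n$ is superadditive and nondecreasing, and $u_n$ is subadditive, with $u_1\le\log B$. We claim that $u_n-l_n\le\pi^{-1}\log B$.

For $q\ge1/2$, let $s^*$ attain $l_n$. In (2) use the one-period kernel $V=Q^s(\omega)1_{\{s'=s^*\}}/P_s(s^*|\omega)\le B$. This gives $u_{n+1}\le l_n+\log B$.

For $0<q<1/2$, the choice $V=Q^s$ and Jensen's inequality give
$$g_{n+1}(\tau,s)\le\log B+Eg_n(\tau,s_1)\le\log B+u_n-\pi(u_n-l_n).$$
For $q<0$, Jensen's inequality and $E\log V\le0$ give
$$g_{n+1}(\tau,s)\ge Eg_n(\tau,s_1)\ge l_n+\pi(u_n-l_n).$$
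In both cases $u_{n+1}-l_{n+1}\le\log B+(1-\pi)(u_n-l_n)$, and the claim follows. By Fekete's lemma, $l_n/n$ and $u_n/n$ have a common limit $g(\tau)$, with $l_n\le ng(\tau)\le u_n$.

For the lower bound on $g$, take $Q\in\mathcal K_2(s)$. If $q>1$, let $p=q/(q-1)$ and take $X$ from F3. Then
$$1=E[Q(1-X/p)]\le\|Q_+\|_q\,(Ee^{-X})^{1/p},$$
so $I_\tau(Q)\ge\kappa$. If $q<1$, then $I_q\ge I_{1/2}$. This is bounded away from zero on the compact set $\mathcal K_2^+(s)$, which does not contain the constant $1$.

Because $g_n/n\to g$ uniformly, it suffices to prove the last assertion for $g_n(\cdot,s)$. We show that its limit at $\bar q\in\{0,1\}$ is the minimum of $I_{\bar q}$ over $\mathcal K_n^+(s)$. Inserting a minimizer of $I_{\bar q}$ gives the upper estimate.

For the lower estimate, take tests $\tau_j$ with $q_j\to\bar q$ and minimizers $Q_j$. These are bounded, so we may assume $Q_j\to Q$. If the $Q_j$ are nonnegative, fix $q$ strictly between $1/2$ and $\bar q$. Eventually $I_{q_j}(Q_j)\ge I_q(Q_j)\to I_q(Q)$, and we let $q\to\bar q$. The remaining case is $q_j\downarrow1$. There $E(Q_j)_+\le\|(Q_j)_+\|_{q_j}\to1$, so $Q\ge0$. The inequality $y^q\ge y+(q-1)y\log y$ for $y\ge 0$ then gives $\liminf I_{\tau_j}(Q_j)\ge I_1(Q)$. □

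**Example 1** (independent periods). *Suppose there is one regime, with gain space $G$, and let $p=q/(q-1)$. For $q>1$,*
$$g(q,b)=-\log\min_{X\in G}E\big[\big((1-X)_++b^{-1}(X-1)_+\big)^p\big].$$
*Thus $b=\infty$ penalizes only falling short of the target $1$, $b=1$ penalizes both sides equally, and $b=0$ forbids exceeding the target. For $q<1$, the rate is given by the best certainty equivalent under power utility:*
$$g(q,\infty)=\max\{1,|p|\}\,\max_{X\in G,\ X\ge-1}\log\big(E(1+X)^p\big)^{1/p}.$$
*The test $(2,1)$ is the classical one, with $e^{g(2,1)}-1$ equal to the squared best Sharpe ratio.*

**Detail.** By (2), $g=g_1$. Insert in (1) the function $v(y)=(y_++by_-)^q$, with the sign reversed on $[0,\infty)$ when $0<q<1$. Its conjugate is positively homogeneous of degree $p$, and maximizing over $c$ gives the formulas. □

## 4 Undercutting and Catalysts

The rates compare kernels one exponent at a time, and different exponents call for different kernels. We now turn such comparisons into a comparison for all convex functions. In this section $Q$ and $Y$ are finitely valued with mean $1$.

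**Definition 4** (undercutting). *If $Q\ge0$ and $q\in[-\infty,\infty]$, then $Y$ undercuts $Q$ at $q$ when $Y>0$ and $I_q(Y)<I_q(Q)$. If $Q$ takes a negative value and $q\in(1,\infty]$, then $Y$ undercuts $Q$ at $q$ when*
$$\|Y_+\|_q<\|Q_+\|_q\quad\text{and}\quad\|Y_-\|_q<\|Q_-\|_q.$$
*A family $\mathcal Y$ undercuts $Q$ if it has a positive member and, for each $q$ in the relevant range, a member that undercuts $Q$ at $q$.*

We work with the function
$$U_Q(u)=E(Q-u)_+-(1-u)_+.$$
It is continuous, positive on $(\min Q,\max Q)$, and zero elsewhere. For $q>1$, Taylor's formula gives
$$\int_0^\infty u^{q-2}U_Q(u)\,du=\frac{EQ_+^q-1}{q(q-1)},\qquad \int_0^\infty u^{q-2}U_Q(-u)\,du=\frac{EQ_-^q}{q(q-1)}.\tag{3}$$
When $Q\ge0$, the first identity holds for every real $q$, with right side $I_q(Q)$ at $q=0,1$. The integral is then a strictly increasing function of $I_q(Q)$.

**Theorem 2** (a common catalyst). *Let $\mathcal C$ be a finite union of compact sets of mean-one r.v.'s on finite probability spaces, and suppose $\mathcal Y$ undercuts every $Q\in\mathcal C$. Then there is a mean-one r.v. $Z$, with values in a compact subset of $(0,\infty)$ and independent of the other variables, with the following property. If $v$ is finite and convex, $w$ is continuous, and $w(z)\le Ev(zY)$ for all $z>0$ and $Y\in\mathcal Y$, then*
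$$Ew(Z)\le Ev(ZQ)\quad\text{for every }Q\in\mathcal C.$$

**Proof.** The property survives rescaling of $Z$, so we may ignore the condition on its mean. Let $h(\xi)=e^{-\xi^2/(2L)}$ for $|\xi|\le KL$ and $h(\xi)=0$ otherwise. Take $Z=e^\xi$, where $\xi$ has density proportional to $e^{-\xi}h(\xi)$.

Fix $Q\in\mathcal C$. We will find $\eta>0$, finitely many $Y_i\in\mathcal Y$, and continuous functions $\chi_i\ge0$ on $\mathbb R$ with sum $1$, such that the functions $\Delta_i=(U_Q-\eta)_+-U_{Y_i}$ satisfy
$$\Psi(u):=\int h(\xi)\sum_i\chi_i(\xi/L)\,\Delta_i(ue^{-\xi})\,d\xi\ \ge\ 0\quad\text{for all }u\in\mathbb R\tag{4}$$
whenever $K$ and $L$ are large enough.

This will suffice. Given $\xi$, let $Y$ be a copy of $Y_i$ with probability $\chi_i(\xi/L)$. If $\tilde Q\in\mathcal C$ has $E|\tilde Q-Q|<\eta$, then $U_{\tilde Q}\ge(U_Q-\eta)_+$. Since $E(zQ-u)_+=(z-u)_++zU_Q(u/z)$, inequality (4) yields $ZY\preceq Z\tilde Q$. Hence $Ew(Z)\le Ev(ZY)\le Ev(Z\tilde Q)$. Finitely many such neighborhoods cover $\mathcal C$, so one pair $K,L$ works for all of it.

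By continuity we need (4) only for $u=\sigma e^x$, where $\sigma=\pm1$. If $Q\ge0$, all the $Y_i$ will be positive and $\Psi$ will vanish for $u<0$, so only $\sigma=1$ is relevant. Put $d_i(t)=\Delta_i(\sigma e^t)$. These functions are bounded and vanish for large $t$, and
$$\Psi(\sigma e^x)=\int h(x-t)\sum_i\chi_i\big((x-t)/L\big)\,d_i(t)\,dt.$$
The choices below are made for each relevant sign, with the same $Y_i$ and $\chi_i$. Decreasing $\eta$ only increases the $d_i$, so it preserves the inequalities already obtained.

*Large exponents.* Let $Y_\infty$ undercut $Q$ at $\infty$. For small $\eta$ there is $t_1$ with $d_\infty\ge0$ on $[t_1,\infty)$ and $d_\infty(t_1)>0$. So for some $\gamma_0>1$ and all $\gamma\ge\gamma_0$,
$$\int_{-\infty}^{t_1}e^{\gamma t}(d_\infty)_-\,dt<\int_{t_1}^\infty e^{\gamma t}d_\infty\,dt.\tag{5}$$

*Small exponents.* If $Q\ge0$, let $Y_0$ undercut $Q$ at $-\infty$. After enlarging $\gamma_0$, the mirror image of (5) holds for $d_0$ and all $\gamma\le-\gamma_0$.

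If $Q$ takes a negative value, let $Y_0$ be any positive member of $\mathcal Y$. Then $U_Q(0)>0$, while $U_{Y_0}$ vanishes near $0$. So for small $\eta$ there are $c>0$ and $t_0$ with $d_0\ge c$ on $(-\infty,t_0]$. Choose $A$ large, and then $\beta\in(0,1/4)$ small, so that
$$c\int_{t_0-A}^{t_0}e^{\gamma t}dt>2\int_{t_0}^\infty e^{\gamma t}(d_0)_-\,dt\quad\text{for }0\le\gamma\le4\beta.\tag{6}$$

*Intermediate exponents.* Let $J=[-\gamma_0,\gamma_0]$ if $Q\ge0$, and $J=[4\beta,\gamma_0]$ otherwise. For $\gamma\in J$, take a member of $\mathcal Y$ that undercuts $Q$ at $q=\gamma+1$. By (3) and monotone convergence, its function $d$ has $\int e^{\gamma t}d(t)\,dt>0$ for small $\eta$. This persists on a neighborhood of $\gamma$, because either $\gamma>0$ or $d$ has compact support.

Cover $J$ by finitely many such neighborhoods. Assign the open half-lines to the left and right of $J$ to $Y_0$ and $Y_\infty$, and take a subordinate partition of unity $\chi_i$. We can arrange that $\chi_\infty=1$ on $[\gamma_0+1,\infty)$. We can also arrange that $\chi_0=1$ on $(-\infty,-\gamma_0-1]$ if $Q\ge0$, and on $(-\infty,3\beta]$ otherwise. Let $K\ge\gamma_0+3$. We verify (4) in three ranges of $\gamma=x/L$.

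*The middle range.* Suppose $\gamma\le\gamma_0+2$, with $\gamma\ge-\gamma_0-2$ if $Q\ge0$ and $\gamma\ge\beta$ otherwise. Inside the support of $h$ we have $h(x-t)/h(x)=e^{\gamma t-t^2/(2L)}$. By dominated convergence, as $L\to\infty$,
$$\Psi(\sigma e^x)/h(x)\ \to\ \sum_i\chi_i(\gamma)\int e^{\gamma t}d_i(t)\,dt,$$
uniformly in $\gamma$ and $K$. The limit is continuous and positive on this compact range.

*The right range.* Suppose $\gamma\ge\gamma_0+2$. For large $L$ only $d_\infty$ contributes. The function $h(\xi)e^{\gamma_0\xi}$ is nonincreasing for $\xi\ge\gamma_0L$, truncation included. So $h(x-t)e^{-\gamma_0t}$ is nondecreasing over the values of $t$ that contribute. Comparing it with its value at $t_1$ and using (5) gives $\Psi\ge0$.

*The left range.* If $Q\ge0$, this is the mirror image of the right range. Otherwise $x\le\beta L$. For large $L$ we have $\Psi\ge\Pi-\Pi_1-\Pi_2$, where
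$$\Pi=c\int_{x-t_0}^{3\beta L}h(\xi)\,d\xi,\qquad \Pi_1=\int_{t_0}^\infty h(x-t)(d_0)_-\,dt,\qquad \Pi_2=\max_i\|d_i\|_\infty\int_{3\beta L}^\infty h(\xi)\,d\xi.$$
The function $h(\xi)e^{2\beta\xi}$ is nondecreasing for $\xi\le2\beta L$. So for large $L$, $h(x-t)e^{-2\beta t}$ is nonincreasing for $t\ge t_0-A$. Then (6) with exponent $2\beta$ gives $\Pi\ge2\Pi_1$. Integrating only over $[2\beta L-1,2\beta L]$ gives $\Pi\ge ce^{-2\beta^2L}$, whereas $\Pi_2=O(e^{-9\beta^2L/2})$. Thus $\Pi\ge2\Pi_2$ for large $L$, and (4) is proved. □

The catalyst costs only a fixed number of periods.

**Proposition 2** (absorbing the catalyst). *If $Z$ has mean $1$ and values in $[z_0,z_1]\subset(0,\infty)$, there is $m_1$ such that $Z\preceq Q$ for all $s$ and all $Q\in\mathcal K_{m_1}(s)$.*

**Proof.** Let $\eta=z_0/(1+z_1)\le1/2$ and $0<\delta<\eta$. Start with wealth $\eta$. Hold $\delta$ times the gain in F3 over successive pairs of periods, stopping when wealth leaves $[\delta,1-\delta]$. Wealth $W$ then stays in $[0,1]$.

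With $j$ counting the pairs used, $\exp(\kappa j-(W-\eta)/\delta)$ is a supermartingale. So the probability of leaving at the bottom is at most $e^{1-\eta/\delta}$. The probability of not having left after $j$ pairs is at most $e^{1/\delta-\kappa j}$. Taking $\delta$ small and then $m_1$ large gives $EW\ge1-\eta$ at time $m_1$.

For a kernel $Q$ and $u\in[z_0,z_1]$, we obtain
$$E\min\{Q,u\}\le E[QW+u(1-W)]\le\eta(1+u)\le z_0\le E\min\{Z,u\}.$$
For other $u$, we have $E\min\{Z,u\}=\min\{1,u\}\ge E\min\{Q,u\}$. Since the means agree, $Z\preceq Q$. □

## 5 Comparison of Markets by Risk or Deviation

For two markets $M$ and $M'$, define
$$\rho_{\rm dev}=\sup_{\text{all tests }\tau}\frac{g'(\tau)}{g(\tau)},\qquad \rho_{\rm risk}=\sup_{q\ne0,1}\frac{g'(q,\infty)}{g(q,\infty)}.$$
Both are finite and positive by Proposition 1. Let $\mathcal Y_k$ be the family of finitely valued $Y$ such that, for every regime $s$ of $M'$, some $Q\in\mathcal K'_k(s)$ has $Q\preceq Y$.

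Undercutting a kernel that changes sign involves every possible weighting of its positive and negative parts. The main point of the next result is that, over long blocks, the three weights $0,1,\infty$ control all the others.

**Proposition 3** (undercutting over long blocks). *For rational $r>\rho_{\rm dev}$ there is $k$ such that $m=rk$ is an integer and $\mathcal Y_k$ undercuts every $Q\in\mathcal K_m(s)$, for every $s\in S$. For rational $r>\rho_{\rm risk}$, the same holds with $\mathcal K_m^+(s)$.*

**Proof.** Let $\rho$ be the ratio in question, and consider only the tests that enter it. Fix $r_1\in(\rho,r)$. By Proposition 1,
$$I_\tau(Q)-r_1k\,g(\tau)\to\infty\quad\text{as }k\to\infty,\text{ uniformly in }\tau,\ s\text{ and }Q\in\mathcal K_{rk}(s).\tag{7}$$
By the limits in that proposition, there is $\varepsilon\in(0,1/2)$ such that
$$g'(1+\varepsilon,\infty)\le r_1g(\tau)\ \text{ if }|q-1|\le\varepsilon,\qquad g'(-\varepsilon,\infty)\le r_1g(\tau)\ \text{ if }|q|\le\varepsilon.\tag{8}$$
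Below, constants $C$ do not depend on $k$ or $q$.

*Envelopes.* Take one kernel $Q_s\in\mathcal K'_k(s)$ for each $s\in S'$. The function $\max_sE(Q_s-u)_+$ is convex and piecewise linear. It equals $1-u$ far to the left and $0$ far to the right. So it is $E(Y-u)_+$ for some $Y\in\mathcal Y_k$, which we call the envelope of the $Q_s$. The extreme values of $Y$ are the extreme values among the $Q_s$. Since $U_Y=\max_sU_{Q_s}$, formula (3) gives
$$EY_\pm^q\le\sum_sE(Q_s)_\pm^q\quad\text{for }q>1.\tag{9}$$
For positive $Q_s$ and $q<0$, it likewise gives $EY^q\le\sum_sEQ_s^q$.

We claim that for each real $q$ at distance at least $\varepsilon$ from $0$ and $1$, there is a positive $Y_q\in\mathcal Y_k$ with
$$I_q(Y_q)\le kg'(q,\infty)+C.\tag{10}$$
By mixing in a little of a positive kernel, we can come within $1$ of the minimum defining $g'_k((q,\infty),s)$ using a positive $Q_s$. For $q\notin[0,1]$, the envelope of these kernels satisfies (10).

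For $\varepsilon\le q\le1-\varepsilon$, fix a regime $s_0$ and such a nearly optimal positive $Q^*\in\mathcal K'_{k-1}(s_0)$. Let $Q_s$ begin with the kernel from F1. Continue it with $Q^*$ if the next regime is $s_0$, and with any positive kernel otherwise. The envelope then has
$$E\min\{Y,u\}=\min_sE\min\{Q_s,u\}\ge(\pi/B)\,E\min\{Q^*,u\}\quad\text{for }u>0.$$
Integrating against $q(1-q)u^{q-2}du$ gives $EY^q\ge(\pi/B)E(Q^*)^q$, and (10) follows.

*Nonnegative kernels.* Let $Q\in\mathcal K^+_{rk}(s)$ with $k$ large. By (7) and (10), $Y_q$ undercuts $Q$ at every $q$ covered by the claim. For $|q-1|<\varepsilon$, monotonicity and (8) give
$$I_q(Y_{1+\varepsilon})\le I_{1+\varepsilon}(Y_{1+\varepsilon})<I_{1-\varepsilon}(Q)\le I_q(Q).$$
In the same way $Y_{-\varepsilon}$ serves for $|q|<\varepsilon$.

Every path has probability at least $\pi^k$. So $I_{\pm\infty}(Q_s)\le I_q(Q_s)+1$ once $\pm q$ is large enough in terms of $k$. For such $q$,
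$$I_{\pm\infty}(Y_q)\le kg'(q,\infty)+C<I_q(Q)\le I_{\pm\infty}(Q).$$
This proves the assertion about $\rho_{\rm risk}$.

*Kernels that change sign.* Now let $Q$ take a negative value. For $1<q\le1+\varepsilon$, apply (7) and (8) with $\tau=(q,0)$. They show that the positive variable $Y_{1+\varepsilon}$ undercuts $Q$ at $q$.

For $q\ge1+\varepsilon$, consider
$$F_j(a,b;s)=\min_{\tilde Q\in\mathcal K_j(s)}\|a\tilde Q_++b\tilde Q_-\|_q\ \ge\ a.$$
For $b\in\{0,1,\infty\}$ we have $\log F_j(1,b;s)=(1-1/q)\,g_j((q,b),s)$. Let $F=\min_sF_{rk_0}(\cdot\,;s)$ and $F'=\max_sF'_{k_0}(\cdot\,;s)$. By (7), we can fix $k_0$, independently of $q\ge1+\varepsilon$, so that
$$F'(1,b)\le\tfrac14F(1,b)\quad\text{for }b=0,1,\infty.\tag{11}$$

Two estimates hold with constants depending on $k_0$ but not on $q$:
$$F'(1,b)\le F'(1,0)+Cb,\qquad F(1,\infty)\le F(1,b)+C/b.$$
For the first, a minimizer at $b=0$ has $E\tilde Q_-\le E\tilde Q_+\le C$, so its negative part is bounded. For the second, a minimizer at weight $b$ has $\tilde Q_-\le C/b$. Mixing in a positive kernel with weight $O(1/b)$ makes it nonnegative. Together with (11) and monotonicity, these estimates give $\Lambda>1$ such that
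$$F'(a,b)\le\tfrac12F(a,b)\quad\text{whenever }b/a\notin(1/\Lambda,\Lambda).\tag{12}$$

Define $\Phi(a,b)=(F(a,b),F(b,a))$ on $(0,\infty)^2$, and $\Phi'$ likewise. Both maps are order-preserving and positively homogeneous. By F2, the first component of the iterate $\Phi^t(a,b)$ is at most $F_{trk_0}(a,b;s)$, and that of $(\Phi')^t(a,b)$ is at least $F'_{tk_0}(a,b;s)$, for every regime. (The weights are interchanged at negative nodes.) We claim that
$$(\Phi')^t(a,b)\le\Lambda2^{-t}\Phi^t(a,b).\tag{13}$$

Let $t_0$ be the first time, if any, at which the two components of $\Phi^t(a,b)$ have ratio in $(1/\Lambda,\Lambda)$. For $t\le t_0$, induction with (12) gives (13) without the factor $\Lambda$. Let $\mu$ be the smaller component at time $t_0$. For $t>t_0$, monotonicity gives
$$\Phi^t(a,b)\ge\mu F(1,1)^{t-t_0}(1,1),\qquad (\Phi')^t(a,b)\le2^{-t_0}\Lambda\mu F'(1,1)^{t-t_0}(1,1).$$
So the case $b=1$ of (11) proves (13).

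Take $k=tk_0$, with $t$ large enough for the earlier steps and for $\Lambda2^{-t}\le1/(4|S'|)$. Put $a=1/\|Q_+\|_q$ and $b=1/\|Q_-\|_q$, so that $\|aQ_++bQ_-\|_q\le2$. By (13), every regime of $M'$ has a kernel $Q_s$ with
$$\|(Q_s)_\pm\|_q\le\|Q_\pm\|_q/(2|S'|).$$
By (9), their envelope $Y$ undercuts $Q$ at $q$. It also has $\|Y_\pm\|_\infty\le\frac12\pi^{-k/q}\|Q_\pm\|_\infty$, so for large $q$ it undercuts $Q$ at $\infty$. □

**Theorem 3** (exchange rates between markets). *Let $M$ and $M'$ be markets as in Definition 1. Let $N_{\rm dev}(n)$ and $N_{\rm risk}(n)$ be the least $m\ge1$ for which $(M,m)$ dominates $(M',n)$ in deviation and in risk, respectively. Then*
$$\lim_{n\to\infty}\frac{N_{\rm dev}(n)}n=\rho_{\rm dev},\qquad \lim_{n\to\infty}\frac{N_{\rm risk}(n)}n=\rho_{\rm risk}.$$
*More precisely, in either case and for each $r>\rho$, there is $C$ with $\rho n-C\le N(n)\le rn+C$ for all $n$. Consequently:*

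(a) *If $\rho_{\rm dev}<1$, there is $n_0$ with the following property. For every $n\ge n_0$ and $X'\in\mathcal G'_n$, some $X\in\mathcal G_n$ has $EX=EX'$ and $\mathcal D(X)\le\mathcal D(X')$ for all law-invariant, lower semicontinuous deviation measures $\mathcal D$ simultaneously.*

(b) *If $\rho_{\rm dev}>1$, then at every large horizon some finite mixture of CVaR-deviations has a strictly better frontier in $M'$ than in $M$.*

(c) *Let $t_{\mathcal R}(M)$ be the first horizon at which $M$ offers a gain with $\mathcal R(X)<0$. For $r>\rho_{\rm risk}$ there is $C$ such that $t_{\mathcal R}(M)\le r\,t_{\mathcal R}(M')+C$ for all law-invariant, lower semicontinuous coherent $\mathcal R$. No positive $r<\rho_{\rm risk}$ has this property.*

**Proof.** Suppose $(M,m)$ dominates $(M',n)$. Apply the extended form of Theorem 1(d) to the power functions used in Example 1. This gives $g_m(\tau)\ge g'_n(\tau)$ at the initial regimes, for every test entering $\rho$. Proposition 1 then yields $m\ge\rho n-C$.

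For the upper bound, consider deviation first. We may assume that $r$ is rational. Take $k$ and $m=rk$ from Proposition 3.

The kernel sets are unbounded in general, so we first reduce to a compact family. Let $\mathcal C$ consist of the kernels in the sets $\mathcal K_m(s)$ with $\max|Q|\le B_1$, together with all mean-one r.v.'s on the same trees with $\max|Q|=B_1$. For large $B_1$, each of the latter takes a negative value and has $EQ_+\ge\pi^mB_1$. So a fixed positive member of $\mathcal Y_k$ undercuts it at every $q\in(1,\infty]$.

Let $Z$ be the catalyst from Theorem 2 for $\mathcal C$ and $\mathcal Y_k$. Any kernel $Q\notin\mathcal C$ has a contraction $1+\lambda(Q-1)\preceq Q$ in $\mathcal C$. Hence the conclusion of Theorem 2 holds for all $m$-period kernels.

For finite convex $v$, define
$$Tv(y)=\max_{s\in S'}\ \inf_{Q'\in\mathcal K'_k(s)}Ev(yQ').$$
The infimum equals that of $Ev(Y)$ over $Y\perp\mathcal G'_k(s)$ with $EY=y$. So $Tv$ is convex, and by Jensen's inequality it is finite with $Tv(0)=v(0)$. By construction, $Tv(y)\le Ev(yY)$ for every $Y\in\mathcal Y_k$. We claim that
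$$E\,T^jv(yZ)\le Ev(yZQ)\quad\text{for all }y\in\mathbb R,\ s\in S,\ Q\in\mathcal K_{jm}(s).\tag{14}$$
This is trivial for $j=0$. For $j\ge1$, let $V$ be the conditional expectation of $Q$ after $m$ periods. Then
$$Ev(yZQ)\ \ge\ E\,T^{j-1}v(yZV)\ \ge\ E\,T^jv(yZ).$$
The first inequality is the induction hypothesis at nodes with $V\ne0$, and Jensen's inequality at nodes with $V=0$. The second is Theorem 2, applied to the functions $T^{j-1}v(y\,\cdot)$ and $T^jv(y\,\cdot)$.

Now take $m_1$ from Proposition 2. Let $Q\in\mathcal K_{jm+m_1}$, and let $V$ be its conditional expectation after $jm$ periods. Then
$$Ev(Q)\ \ge\ Ev(VZ)\ \ge\ E\,T^jv(Z)\ \ge\ T^jv(1)\ \ge\ \inf_{Q'\in\mathcal K'_{jk}}Ev(Q').$$
The first step uses Proposition 2 at each node, or Jensen's inequality where $V=0$. The second is (14), and the third is Jensen's inequality. The last multiplies nearly optimal kernels along the tree.

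By Theorem 1, $(M,jm+m_1)$ dominates $(M',jk)$. Since an investor may stop trading, the gain spaces increase with the horizon. Taking $j=\lceil n/k\rceil$ therefore gives $N_{\rm dev}(n)\le rn+m+m_1$.

For risk, let $\mathcal C$ be the union of the sets $\mathcal K_m^+(s)$, and keep only the positive members of $\mathcal Y_k$. Define $T$ with nonnegative kernels and for $y\ge0$. These kernels are bounded, so the iterates $T^jv$ are convex and locally Lipschitz on $[0,\infty)$. They therefore extend to finite convex functions, and the same argument applies.

Assertions (a) and (b) now follow from Theorem 1. For (c), note that $t_{\mathcal R}(M)\le N_{\rm risk}(t_{\mathcal R}(M'))$ whenever $t_{\mathcal R}(M')$ is finite. Conversely, for each large $n$ the minimality of $N_{\rm risk}(n)$ provides an $\mathcal R$ with $t_{\mathcal R}(M')\le n$ and $t_{\mathcal R}(M)\ge N_{\rm risk}(n)$. □

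**Example 2** (complete markets). *If $M$ has one regime and is complete, then $\rho_{\rm dev}=\rho_{\rm risk}$. If the same is true of $M'$, Theorem 3 reduces to the dominance ratio formula of* [12] *for finite experiments.*

**Detail.** The only kernel of $M$ is positive, so $g(q,b)$ does not depend on $b$, whereas $g'(q,b)$ is nondecreasing in $b$. When both kernels are unique, Theorem 1(d) is the convex order of likelihood ratios, which is Blackwell's order. □

**Example 3** (rare windfalls). *Let $M(H,\eta)$ have one regime and one asset, with gains $-1$, $1$ and $H\ge1$ of probabilities $\frac13$, $\frac23-\eta$ and $\eta$. In both cases below, $\rho_{\rm risk}\le1$ while $\rho_{\rm dev}\to\infty$ as $H\to\infty$.*

(a) *For $M=M(H,H^{-3/2})$ and $M'=M(H,H^{-3})$, all tests with $b\ne1$ have $g'/g\le1$.*

(b) *For $M=M(H,H^{-H-2})$ and $M'=M(1,\frac13)$, all tests with $b\ne0$ have $g'/g\le1+O(1/H)$.*

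*Hence neither the family $b=1$ nor the family $b=0$ can be omitted from $\rho_{\rm dev}$.*

**Detail.** We use Example 1. The asset $X$ has positive mean, so by Jensen's inequality only positions $xX$ with $x\ge0$ matter. The rates with $b=\infty$ are therefore nondecreasing in $H$ and $\eta$, which gives $\rho_{\rm risk}\le1$. For $b=0$ the position must satisfy $x\le1/H$, and the rate is nondecreasing in $\eta$ for fixed $H$.

In (a) it remains to note that $g(2,1)=-\log(1-(EX)^2/EX^2)$. This tends to $0$ for $M$ and to $\log\frac98$ for $M'$.

In (b), write $\eta=H^{-H-2}$. We have $g'(2,0)=\log\frac98$, whereas
$$g(2,0)\le-\log[(1-\eta)(1-1/H)^2]\to0.$$
For $b=1$, the optimal position in $M'$ is $x_p=\tanh\frac{\log2}{2(p-1)}\le\min\{1,\frac1{p-1}\}$, and its expected penalty is at least $\frac13$. Use the same position in $M$. If $p\ge H+1$, the windfall does not overshoot the target, and the expected penalty does not rise. Otherwise it rises by at most $\eta H^{H+1}=1/H$. Thus $g(q,1)\ge g'(q,1)-3/H$, and $g'$ is bounded away from zero. □

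Counting two periods of $M$ as one doubles its rates. For large $H$, either case then gives $\rho_{\rm risk}<1<\rho_{\rm dev}$. At every long horizon, $M$ is at least as good as $M'$ for all investors with increasing concave utility, yet some coherent deviation measure strictly prefers $M'$.

## 6 Conclusions

For the finite, frictionless markets of Definition 1, four curves of growth rates determine the rate at which time in one market can be exchanged for time in another, uniformly over law-invariant, lower semicontinuous deviation measures. With independent periods, the Sharpe ratio supplies one point on one of these curves. Two of the curves determine the corresponding rate for acceptably free lunches. The other two come from pricing kernels that change sign, and they account for the whole difference between the two exchange rates.

The results leave the comparison at equal horizons undecided when $\rho=1$. The proof uses compactness and gives no explicit bound on the horizon $n_0$ in Theorem 3(a). Unbounded returns and trading frictions are not covered.
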